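# The worst local maximizer of positive semidefinite MAXBET and its dependence on the number of views

Claude

*Autonomous unpublished manuscript*

**Abstract**
The MAXBET problem maximizes $\operatorname{tr}(X^{\mathrm T}AX)$ over a product of $m$ Stiefel manifolds with $\ell$ columns. Ma, Shen, Wang, Zhang and Li solve it by a self-consistent-field (SCF) iteration, and observe numerically that their necessary optimality conditions are not sufficient. We determine how much can be lost when $A$ is positive semidefinite. Their eigenvalue conditions guarantee a fraction of the maximum between $1/(2m)$ and $1/(2m-1)$. For local maximizers, the worst-case fraction is
$$\frac12+\frac{1+o(1)}{2\sqrt m}\qquad\text{as } m\to\infty \text{ and } \ell/m^{5/2}\to\infty ,$$
whatever the sizes of the views. The lower bound comes with explicit error terms, and is proved by testing the Hessian with a Gaussian matrix that is correlated with its own transpose. The matching examples satisfy all the necessary conditions of Ma et al. and attract the basic SCF iteration from an open set. Some growth of $\ell$ is needed: for $\ell\ge2$ and $m\ge\max\{6,2\ell\}$ the worst-case fraction is at most $1/2$.

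**Keywords** MAXBET · Local maximizer · Approximation ratio · Self-consistent-field iteration · Stiefel manifold

**Mathematics Subject Classification (2010)** 90C20 · 90C26 · 65F15

## 1 Introduction

This paper studies the quality of the local solutions of the MAXBET problem
$$f_{\max}=\max_{X\in\mathcal M}\big\{f(X):=\operatorname{tr}(X^{\mathrm T}AX)\big\},\tag{1}$$
where
$$\mathcal M=\{X=[X_1;\dots;X_m]\mid X_i\in\mathbb R^{n_i\times\ell},\ X_i^{\mathrm T}X_i=I_\ell\}.$$
Throughout, $A=[A_{ij}]$ is nonzero and positive semidefinite, so $f_{\max}>0$. This covers the multi-view model $A=SS^{\mathrm T}$, where $S$ is a data matrix with $m$ views. The *square case* $n_1=\dots=n_m=\ell$ is the generalized orthogonal Procrustes problem.

Ma et al. [4] prove that each block of a global maximizer spans a dominant eigenspace of a matrix depending on $X$, and they base their SCF iteration on this fact. Their Example 1 indicates that a point can pass this test, be a local maximizer, and still not be global. We ask how poor such a point can be.

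Let $r(m,\ell)$ be the infimum of $f(X)/f_{\max}$ over all block sizes, all $A$, and all $X$ satisfying the first- and second-order necessary conditions. With one view, (1) is an eigenvalue problem and $r(1,\ell)=1$. Our main result describes the decay as views are added. For $m\ge6$ and $\ell\ge2$,
$$\frac12+\frac1{2\sqrt m+4}-\frac{4\sqrt m}{\ell^{2/5}}\ \le\ r(m,\ell)\ \le\ \frac12+\frac1{2\sqrt m-3}+\frac{\sqrt m}{\ell}.\tag{2}$$
For large $\ell$ the two sides differ by $O(1/m)$.

The closest earlier work concerns low-rank factorizations of semidefinite programs (SDPs). Montanari [7] and Mei et al. [6] bound the gap between a local maximum and the SDP value by using random tangent vectors. For $d\times d$ blocks and rank $k$, the gap in [6, Theorem 7] is at most $(2k/(d+1)-1)^{-1}$ times the range of the SDP. This is vacuous for the square case of (1), where $k=d=\ell$. Sharp ratios for positive semidefinite costs, with extremal examples built from frames, were recently obtained in [10]; see also [11]. The $m$-independent constant $(\ell-1)/(2\ell)$ in Proposition 2 and Theorem 4(c) belongs to this line of work. We include it for comparison and claim no priority for it.

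Other results on (1) include a test for global optimality of a given stationary point [9] and, in the square case, a guarantee for SDP rounding [1]. To our knowledge, no earlier result gives a fraction above $1/2$ for all local maximizers of (1) with a general fixed $m$, or identifies the dependence on $m$ in (2).

The paper proceeds as follows. Section 2 recalls the optimality conditions and derives two basic bounds. Section 3 constructs correlated test matrices, and Section 4 uses them to prove the lower bound in (2). Section 5 gives the examples and their effect on the SCF iteration. Section 6 lists what remains open.

**Notation** We write $\langle M,N\rangle=\operatorname{tr}(M^{\mathrm T}N)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_2$ and $\|\cdot\|_*$. A *contraction* is a matrix with $\|C\|_2\le1$. For $M\in\mathbb R^{\ell\times\ell}$, set $\tau(M)=\operatorname{tr}(M)/\ell$ and $\operatorname{skew}(M)=(M-M^{\mathrm T})/2$. The $i$th block row of $A$ is $A_i$. The letters $J,J'$ denote independent $\ell\times\ell$ matrices with independent $N(0,1/\ell)$ entries, so that
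$$\mathbb E\,JMJ^{\mathrm T}=\mathbb E\,J^{\mathrm T}MJ=\tau(M)I,\qquad \mathbb E\,JMJ=\mathbb E\,J^{\mathrm T}MJ^{\mathrm T}=M^{\mathrm T}/\ell.\tag{3}$$

## 2 Optimality conditions and two basic bounds

A tangent vector $T$ at $X\in\mathcal M$ has blocks $T_i=X_iK_i+V_i$, with $K_i$ skew-symmetric and $X_i^{\mathrm T}V_i=0$. The point $X$ is a *KKT point* if $A_iX=X_i\Lambda_i$ for symmetric matrices $\Lambda_i$. In that case $f(X)=\sum_i\operatorname{tr}\Lambda_i$. We call a KKT point a *second-order point* if
$$\langle T,AT\rangle\le\sum_{i=1}^m\operatorname{tr}(T_i\Lambda_iT_i^{\mathrm T})\quad\text{for every tangent vector }T.\tag{4}$$
Every local maximizer is a second-order point [4, Lemmas 2.1 and 2.2].

**Lemma 2.1** *Let $X$ be a second-order point.*

(a) *If $n_i>\ell$, then $\Lambda_i\succeq0$.*

(b) *If $\ell\ge3$, the positive part $\Lambda_i^+$ of $\Lambda_i$ satisfies $\operatorname{tr}\Lambda_i^+\le\frac{\ell-1}{\ell-2}\operatorname{tr}\Lambda_i$.*

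(c) *For every $Y\in\mathcal M$, $M\in\mathbb R^{\ell\times\ell}$ and tangent vector $T$ at $X$,*
$$2\langle AYM,T\rangle-\sum_i\operatorname{tr}(T_i\Lambda_iT_i^{\mathrm T})\le\langle YM,AYM\rangle.\tag{5}$$

*Proof* Taking $T$ with one nonzero block in (4) gives $\operatorname{tr}(T_i\Lambda_iT_i^{\mathrm T})\ge0$. The choice $T_i=zu^{\mathrm T}$ with $z\neq0$ and $X_i^{\mathrm T}z=0$ proves (a).

The choice $T_i=X_i(uv^{\mathrm T}-vu^{\mathrm T})$, for orthonormal eigenvectors $u,v$ of $\Lambda_i$, shows that any two eigenvalues have a nonnegative sum. If one eigenvalue is $-t<0$, all the others are therefore at least $t$, and $\operatorname{tr}\Lambda_i\ge(\ell-2)t$. This proves (b).

Part (c) follows from (4) and $\langle T-YM,A(T-YM)\rangle\ge0$. □

### 2.1 What the eigenvalue conditions guarantee

Following [4], put
$$G_i(X)=\sum_{j\ne i}A_{ij}X_j,\qquad E_i(X)=A_{ii}+G_i(X)X_i^{\mathrm T}+X_iG_i(X)^{\mathrm T}.$$
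By [4, Theorems 1 and 4], a global maximizer is a KKT point with the following property.

**(N)** For each $i$, $X_i^{\mathrm T}G_i(X)\succeq0$, and $X_i$ spans an eigenspace of $E_i(X)$ for its $\ell$ largest eigenvalues.

**Theorem 1** *Every KKT point with property (N) satisfies $f(X)\ge f_{\max}/(2m)$. For no $m$ and $\ell$ can the factor be replaced by a number larger than $1/(2m-1)$.*

*Proof* Complete $X_i$ to an orthogonal matrix $[X_i,X_{i\perp}]$. Let
$$\Psi_i=X_i^{\mathrm T}E_i(X)X_i=2\Lambda_i-X_i^{\mathrm T}A_{ii}X_i.$$
By (N), $\Psi_i\succeq0$ and $X_{i\perp}^{\mathrm T}A_{ii}X_{i\perp}=X_{i\perp}^{\mathrm T}E_i(X)X_{i\perp}\preceq\lambda_{\min}(\Psi_i)I$. Write $A_{ii}=A_{ii}^{1/2}(X_iX_i^{\mathrm T}+X_{i\perp}X_{i\perp}^{\mathrm T})A_{ii}^{1/2}$. For any $Y\in\mathcal M$ this gives
$$\operatorname{tr}(Y_i^{\mathrm T}A_{ii}Y_i)\le\operatorname{tr}(X_i^{\mathrm T}A_{ii}X_i)+\ell\lambda_{\min}(\Psi_i)\le2\operatorname{tr}\Lambda_i.$$
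Since $A\preceq m\operatorname{diag}(A_{11},\dots,A_{mm})$, we get $f(Y)\le2mf(X)$.

For the second claim, take $X_i=[I_\ell;0]$, $Y_i=[0;I_\ell]$ with $n_i=2\ell$, and $A=XX^{\mathrm T}+tYY^{\mathrm T}$ with $0<t<2m-1$. Then $X$ is a KKT point, $G_i(X)=(m-1)X_i$, and $E_i(X)=(2m-1)X_iX_i^{\mathrm T}+tY_iY_i^{\mathrm T}$. Thus (N) holds, while $f(Y)=tf(X)$. □

### 2.2 A bound that ignores the number of views

Given a second-order point $X$ and a global maximizer $Y$, define
$$C_i=X_i^{\mathrm T}Y_i,\qquad Z_i=Y_i-X_iC_i,\qquad N_i=X_i^{\mathrm T}A_iY,\qquad W_i=A_iY-X_iN_i.\tag{6}$$
Each $C_i$ is a contraction, and it is orthogonal if $n_i=\ell$. The next proof adapts the random tangent vectors of McRae and Boumal [5].

**Proposition 2** *If $\ell\ge2$, every second-order point satisfies $f(X)\ge\frac{\ell-1}{2\ell}f_{\max}$.*

*Proof* Let $T_i=\frac{\ell}{\ell-1}X_i(C_iJ-J^{\mathrm T}C_i^{\mathrm T})+Z_iJ$ and $t_i=\tau(C_i^{\mathrm T}C_i)$. By (3), $\mathbb E\,TJ^{\mathrm T}=Y$ and
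$$\mathbb E\,T_i^{\mathrm T}T_i=\frac{\ell^2}{(\ell-1)^2}\Big[t_iI+\Big(1-\frac2\ell\Big)C_iC_i^{\mathrm T}\Big]+(1-t_i)I\preceq\frac{2\ell}{\ell-1}I.$$
Equality holds if $n_i=\ell$, and otherwise $\Lambda_i\succeq0$. Taking expectations in (5) with $M=J$ gives $2f_{\max}-\frac{2\ell}{\ell-1}f(X)\le f_{\max}$. □

## 3 Correlated test matrices

To get past $1/2$, we will replace $J$ by $J-H$, where $H$ is built from $J^{\mathrm T}$. Both Gram matrices of $H$ must be almost bounded by the identity in expectation. At the same time, $H$ must have correlation about $m^{-1/2}$ with $C_i^{\mathrm T}J^{\mathrm T}C_i^{\mathrm T}$ for every $i$.

Two-sided Gram constraints of this kind occur in the noncommutative Grothendieck inequality [8]. The weights in the next proof are chosen by the argument of Kiefer and Wolfowitz [3] from optimal design.

**Lemma 3.1** *Let $C_1,\dots,C_m\in\mathbb R^{\ell\times\ell}$ be contractions, $0<\varepsilon\le1$, and $s=(m+m^2\varepsilon)^{-1/2}$. There is a finite family $B_\alpha\in\mathbb R^{\ell\times\ell}$, with $\langle B_\alpha,B_\beta\rangle=0$ for $\alpha\ne\beta$, such that:*

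(a) *$\sum_\alpha\langle B_\alpha,N\rangle^2\ge s\langle C_i,N\rangle^2$ for all $i$ and all $N\in\mathbb R^{\ell\times\ell}$;*

(b) *$\sum_\alpha B_\alpha^{\mathrm T}B_\alpha\preceq\varepsilon^{-1/2}I$ and $\sum_\alpha B_\alpha B_\alpha^{\mathrm T}\preceq\varepsilon^{-1/2}I$;*

(c) *$P:=\sum_\alpha\tau(B_\alpha^{\mathrm T}B_\alpha)B_\alpha^{\mathrm T}B_\alpha\preceq I$ and $P':=\sum_\alpha\tau(B_\alpha^{\mathrm T}B_\alpha)B_\alpha B_\alpha^{\mathrm T}\preceq I$.*

*Proof* If all $C_i$ vanish, take the empty family. Otherwise give $\mathcal S=\operatorname{span}\{C_i\}$ the inner product $(M,N)=\tau(M^{\mathrm T}N)$. For a probability vector $v$, define an operator on $\mathcal S$ by
$$\rho_v(N)=\sum_iv_i(C_i,N)C_i.$$
It is positive semidefinite and has trace at most $1$.

Let $\psi$ be an antiderivative of $\sqrt{\gamma+\varepsilon}/\gamma$ on $(0,\infty)$, and choose $v$ to maximize $\operatorname{tr}\psi(\rho_v)$. Since $\psi(0+)=-\infty$ and uniform weights give a nonsingular operator, the maximum is attained at a nonsingular $\rho=\rho_v$. Let $\gamma_\alpha$ be its eigenvalues, of which there are at most $m$. The derivative toward the $i$th vertex of the simplex is nonpositive, so
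$$(C_i,\psi'(\rho)C_i)\le\operatorname{tr}(\rho\,\psi'(\rho))=\sum_\alpha\sqrt{\gamma_\alpha+\varepsilon}\le\sqrt{m(1+m\varepsilon)}=1/s.\tag{7}$$

Choose eigenvectors $D_\alpha$ of $\rho$ with $(D_\alpha,D_\beta)=\gamma_\alpha\delta_{\alpha\beta}$, and put $B_\alpha=(\gamma_\alpha+\varepsilon)^{-1/4}D_\alpha$. For $N\in\mathcal S$ we have $\sum_\alpha(B_\alpha,N)^2=(N,\psi'(\rho)^{-1}N)$. Hence (7) and the Cauchy–Schwarz inequality give (a) on $\mathcal S$. The component of $N$ orthogonal to $\mathcal S$ affects neither side of (a).

Since $\rho(N)=\sum_\alpha(D_\alpha,N)D_\alpha$, we have $\sum_\alpha D_\alpha\otimes D_\alpha=\sum_iv_iC_i\otimes C_i$. Therefore $\sum_\alpha D_\alpha^{\mathrm T}D_\alpha=\sum_iv_iC_i^{\mathrm T}C_i\preceq I$, and likewise $\sum_\alpha D_\alpha D_\alpha^{\mathrm T}\preceq I$. The sums in (b) and (c) are these sums with weights $(\gamma_\alpha+\varepsilon)^{-1/2}$ and $\gamma_\alpha/(\gamma_\alpha+\varepsilon)$, respectively. □

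With these matrices, define
$$H=\sum_\alpha B_\alpha^{\mathrm T}J^{\mathrm T}B_\alpha^{\mathrm T}+(I-P)^{1/2}J'R^{1/2},\qquad R=\frac{I-P'+\varepsilon I}{\tau(I-P')+\varepsilon}.\tag{8}$$

**Lemma 3.2** *For every contraction $C$,*
$$\mathbb E\,HH^{\mathrm T}=I,\qquad\mathbb E\,H^{\mathrm T}H\preceq(1+\varepsilon)I,\qquad\|\mathbb E\,HCH\|_2\le\frac3{\varepsilon\ell}.\tag{9}$$
*For all $x,y,x',y'\in\mathbb R^\ell$,*
$$\ell\,\mathbb E\,(x^{\mathrm T}Jy)(x'^{\mathrm T}Hy')=\sum_\alpha(y'^{\mathrm T}B_\alpha x)(y^{\mathrm T}B_\alpha x').\tag{10}$$

*Proof* Note that $\tau(R)=1$, $\|R\|_2\le2/\varepsilon$ and $\tau(P)=\tau(P')$. By (3) and the orthogonality of the $B_\alpha$,
$$\mathbb E\,HH^{\mathrm T}=P+(I-P),\qquad\mathbb E\,H^{\mathrm T}H=P'+\tau(I-P')R\preceq(1+\varepsilon)I,$$
and
$$\ell\,\mathbb E\,HCH=\sum_{\alpha,\beta}B_\alpha^{\mathrm T}B_\beta C^{\mathrm T}B_\alpha B_\beta^{\mathrm T}+(I-P)C^{\mathrm T}R.$$
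On unit vectors $x,y$, the bilinear form of the double sum is at most
$$\Big(\sum_{\alpha,\beta}\|B_\beta^{\mathrm T}B_\alpha x\|_2^2\Big)^{1/2}\Big(\sum_{\alpha,\beta}\|B_\alpha B_\beta^{\mathrm T}y\|_2^2\Big)^{1/2}\le\frac1\varepsilon$$
by Lemma 3.1(b). This proves (9). Identity (10) follows from $x'^{\mathrm T}B_\alpha^{\mathrm T}J^{\mathrm T}B_\alpha^{\mathrm T}y'=(B_\alpha^{\mathrm T}y')^{\mathrm T}J(B_\alpha x')$. □

## 4 A lower bound for second-order points

The multipliers $\Lambda_i$ need not be scalar matrices, and the $C_i$ need not be orthogonal. The next lemma controls both effects within one view.

**Lemma 4.1** *Let $0\le\sigma<1$ and $y\ge0$. For $1\le p\le\ell$, let $\lambda_p>0$ and $g_p,c_p\in\mathbb R^\ell$ with $\|c_p\|_2\le1$. Put $x_p=g_p^{\mathrm T}c_p$, $\zeta=1-\frac1\ell\sum_p\|c_p\|_2^2$, and*
$$\Delta=\frac1\ell\sum_{p,q}\frac{\|g_p\|_2^2+\sigma x_px_q}{\lambda_p+\lambda_q}+\frac1\ell\sum_q\frac{y^2}{\lambda_q}.$$
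*Then*
$$\Big(\Big|\sum_px_p\Big|+y\sqrt{\ell\zeta}\Big)^2\le\kappa\,\Delta\sum_p\lambda_p,\qquad\kappa=\frac{2(1+\sigma)}{1+2\sigma}.\tag{11}$$
*If $\zeta=0$, then (11) holds with $\kappa=2/(1+\sigma)$.*

*Proof* Let $a_p=\|c_p\|_2^2$ and $\delta=2\sigma/(1+\sigma)\le1$. Define
$$e_{pq}=\|g_p\|_2^2+\|g_q\|_2^2+2\sigma x_px_q,\qquad h_{pq}=a_p+a_q-\delta a_pa_q\le2-\delta.$$
Write $x_p=\sqrt{a_p}\,\nu_p$ with $|\nu_p|\le\|g_p\|_2$. The form $\nu_p^2+\nu_q^2+2\sigma\sqrt{a_pa_q}\,\nu_p\nu_q$ is positive definite, and its value is at most $e_{pq}$. The Cauchy–Schwarz inequality for this form gives
$$(x_p+x_q)^2\le\frac{a_p+a_q-2\sigma a_pa_q}{1-\sigma^2a_pa_q}\,e_{pq}\le h_{pq}e_{pq}.$$
The second step uses the identity
$$h_{pq}(1-\sigma^2a_pa_q)-(a_p+a_q-2\sigma a_pa_q)=\sigma^2a_pa_q(2-\delta-h_{pq}).$$

The positive numbers $t_q=1+(1-\zeta-a_q)/2$ have mean $1$. Hence
$$\Big|\sum_px_p\Big|+y\sqrt{\ell\zeta}\le\frac1{2\ell}\sum_{p,q}\sqrt{h_{pq}e_{pq}}+\frac1\ell\sum_qy\,t_q\sqrt{\ell\zeta}.$$
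The first sum in $\Delta$ equals $\frac1{2\ell}\sum_{p,q}e_{pq}/(\lambda_p+\lambda_q)$. By Cauchy–Schwarz again, the left side of (11) is at most
$$\Delta\Big[\frac1{2\ell}\sum_{p,q}(\lambda_p+\lambda_q)h_{pq}+\zeta\sum_q\lambda_qt_q^2\Big]=\Delta\sum_p\lambda_p\chi(a_p),$$
where
$$\chi(a)=a+(1-\zeta)(1-\delta a)+\zeta\Big(1+\frac{1-\zeta-a}2\Big)^2.$$

If $\zeta=0$, then every $a_p=1$ and $\chi(1)=2-\delta=2/(1+\sigma)$. In general $\chi$ is convex, with
$$\chi(1)=2-\delta+\zeta\Big(\delta-\zeta+\frac{\zeta^2}4\Big)\le2-\delta+\zeta\Big(\delta-\frac{3\zeta}4\Big)\le2-\delta+\frac{\delta^2}3\le\frac4{2+\delta},$$
$$\chi(0)=1+\zeta(1-\zeta)\Big(1+\frac{1-\zeta}4\Big)\le\frac{21}{16}\le\frac4{2+\delta}.$$
Since $4/(2+\delta)=2(1+\sigma)/(1+2\sigma)$, the lemma follows. □

**Theorem 3** *Let $A\succeq0$ and $m\ge4$. Every second-order point of (1), and hence every local maximizer, satisfies*
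$$f(X)\ge\Big(\frac12+\frac1{2\sqrt m+4}-\frac{4\sqrt m}{\ell^{2/5}}\Big)f_{\max}.$$
*In the square case, $2\sqrt m+4$ can be replaced by $2\sqrt m$.*

*Proof* For $\ell<6$ the factor is negative, so assume $\ell\ge6$. Set $\varepsilon=(6/\ell)^{2/5}$. Use the notation (6), and take $s$, $B_\alpha$ and $H$ from Section 3. Since $m\ge4$, we have $\sigma:=2s<1$.

*Step 1: a quadratic form.* Fix $\eta>0$ and let
$$\omega_i=\tau(\Lambda_i^+)+\eta,\qquad L_i=\Lambda_i^++\varepsilon\omega_iI,\qquad\Sigma=\sum_i\operatorname{tr}L_i.$$
Since $1/(\ell-2)\le\varepsilon$, Lemma 2.1(b) gives
$$\Sigma\le(1+\varepsilon)^2f(X)+m\ell\eta.\tag{12}$$
For $M\in\mathbb R^{\ell\times\ell}$, define
$$Q_i(M)=\max_{T_i}\big\{2\langle A_iYM,T_i\rangle-\operatorname{tr}(T_iL_iT_i^{\mathrm T})\big\},\qquad Q=\sum_iQ_i,$$
where $T_i$ ranges over the tangent space at $X_i$. As $L_i\succeq\Lambda_i$, (5) gives $Q(M)\le\operatorname{tr}(M^{\mathrm T}FM)$, where $F=Y^{\mathrm T}AY\succeq0$.

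For a fixed $i$, let $u_p$ be orthonormal eigenvectors of $L_i$ with eigenvalues $\lambda_p$. Put $g_p=N_i^{\mathrm T}u_p$ and $c_p=C_i^{\mathrm T}u_p$. In this basis, the maximization separates over the entries of $K_i$ above the diagonal and the columns of $V_i$. It shows that $Q_i$ is the quadratic form of the symmetric bilinear form
$$Q_i(M,M')=\sum_{p,q}\frac{(g_p^{\mathrm T}Mu_q)(g_p^{\mathrm T}M'u_q-g_q^{\mathrm T}M'u_p)}{\lambda_p+\lambda_q}+\sum_q\frac{\langle W_iMu_q,W_iM'u_q\rangle}{\lambda_q}.\tag{13}$$

By (3) and (9), $\mathbb E\operatorname{tr}(J^{\mathrm T}FJ)=\mathbb E\operatorname{tr}(H^{\mathrm T}FH)=f_{\max}$. Also $\mathbb E\operatorname{tr}(J^{\mathrm T}FH)=\frac1\ell\sum_\alpha\operatorname{tr}(B_\alpha FB_\alpha^{\mathrm T})\ge0$. Taking $M=J-H$ therefore yields
$$\mathbb E\,Q(H)+\mathbb E\,[Q(J)-2Q(J,H)]\le2f_{\max}.\tag{14}$$

*Step 2: the first term of (14).* Consider the tangent vector with blocks $T_i=Y_iH-X_iH^{\mathrm T}C_i^{\mathrm T}$. It satisfies
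$$\langle A_iYH,T_i\rangle=\langle A_iYHH^{\mathrm T},Y_i\rangle-\operatorname{tr}(N_iHC_iH),$$
$$T_i^{\mathrm T}T_i=H^{\mathrm T}H+C_iHH^{\mathrm T}C_i^{\mathrm T}-C_iHC_iH-(C_iHC_iH)^{\mathrm T}.$$
Let $O_i$ be an orthogonal polar factor of $N_i$, and let $X'=[X_1O_1;\dots;X_mO_m]\in\mathcal M$. Then
$$\sum_i\|N_i\|_*=\langle X',AY\rangle\le\sqrt{f(X')f(Y)}\le f_{\max}.$$
Since $3/(\varepsilon\ell)\le\varepsilon/2$, (9) gives
$$\mathbb E\langle AYH,T\rangle\ge\Big(1-\frac\varepsilon2\Big)f_{\max},\qquad\mathbb E\sum_i\operatorname{tr}(T_iL_iT_i^{\mathrm T})\le2(1+\varepsilon)\Sigma.$$
Insert the best constant multiple of $T$ into the definition of $Q$. This gives
$$\mathbb E\,Q(H)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{f_{\max}^2}{2\Sigma}.\tag{15}$$

*Step 3: the second term of (14).* Fix $i$. By (10) and (13),
$$\ell\,\mathbb E\,[Q_i(J)-2Q_i(J,H)]=S_0+2S_1-S_2,$$
where
$$S_0=\sum_{p,q}\frac{\|g_p\|_2^2}{\lambda_p+\lambda_q}+\sum_q\frac{\|W_i\|_{\mathrm F}^2}{\lambda_q},\qquad S_1=\sum_{\alpha,p,q}\frac{(u_p^{\mathrm T}B_\alpha g_p)(u_q^{\mathrm T}B_\alpha g_q)}{\lambda_p+\lambda_q},$$
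$$S_2=\sum_p\frac{\|g_p\|_2^2}{2\lambda_p}+2\sum_{\alpha,p,q}\frac{(u_q^{\mathrm T}B_\alpha g_p)^2}{\lambda_p+\lambda_q}+2\sum_{\alpha,q}\frac{\|W_iB_\alpha^{\mathrm T}u_q\|_2^2}{\lambda_q}.$$

The gain comes from $S_1$. Write $1/(\lambda_p+\lambda_q)=\int_0^\infty e^{-t\lambda_p}e^{-t\lambda_q}\,dt$ and apply Lemma 3.1(a). With $x_p=g_p^{\mathrm T}c_p$,
$$S_1=\int_0^\infty\sum_\alpha\langle B_\alpha,e^{-tL_i}N_i\rangle^2dt\ \ge\ s\int_0^\infty\langle C_i,e^{-tL_i}N_i\rangle^2dt=s\sum_{p,q}\frac{x_px_q}{\lambda_p+\lambda_q}\ \ge\ 0.$$

Next we bound $S_2$. Each $\lambda_q$ is at least $\varepsilon\omega_i$, and their mean is at most $2\omega_i$. Hence, for every $x\ge0$ and every $q'$,
$$\frac1{x+\lambda_{q'}}\le\frac2\varepsilon\cdot\frac1{x+2\omega_i}\le\frac2{\varepsilon\ell}\sum_q\frac1{x+\lambda_q}.$$
Apply this to each denominator of $S_2$, with $x=\lambda_p$ or $x=0$, and sum the numerators using Lemma 3.1(b). We obtain
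$$S_2\le\frac{2(1+2\varepsilon^{-1/2})}{\varepsilon\ell}S_0\le\frac6{\varepsilon^{3/2}\ell}S_0=\varepsilon S_0.$$

Thus $\mathbb E\,[Q_i(J)-2Q_i(J,H)]\ge(1-\varepsilon)\Delta_i$, where $\Delta_i$ is the quantity of Lemma 4.1 with $y=\|W_i\|_{\mathrm F}$. We have $\langle A_iY,Y_i\rangle=\sum_px_p+\langle W_i,Z_i\rangle$ and $\|Z_i\|_{\mathrm F}^2=\ell\zeta$. The lemma therefore gives $\Delta_i\ge\langle A_iY,Y_i\rangle^2/(\kappa\operatorname{tr}L_i)$. Summing over $i$ and applying Cauchy–Schwarz,
$$\mathbb E\,[Q(J)-2Q(J,H)]\ge(1-\varepsilon)\frac{f_{\max}^2}{\kappa\Sigma}.\tag{16}$$

*Step 4: conclusion.* Combine (12) and (14)–(16), and let $\eta\to0$:
$$\frac{f(X)}{f_{\max}}\ge\frac{1-\varepsilon}{(1+\varepsilon)^3}\,b(s)\ge(1-4\varepsilon)\,b(s),\qquad b(s)=\frac14+\frac1{2\kappa}.$$
Here $b(s)=\frac12+\frac{s}{2(1+2s)}$ in general, and $b(s)=\frac12+\frac s2$ in the square case. In both cases $b\le\frac34$ and $0\le b'\le\frac12$ on $[0,\frac12]$.

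Since $0\le m^{-1/2}-s\le\varepsilon\sqrt m/2$, the ratio is at least $b(m^{-1/2})-(3+\sqrt m/4)\varepsilon$. Finally,
$$(3+\sqrt m/4)\,\varepsilon\le\tfrac74\,6^{2/5}\sqrt m\,\ell^{-2/5}<4\sqrt m\,\ell^{-2/5}.\qquad\square$$

*Remark 1* Appending views with $A_i=0$ preserves second-order points. So for $m=2,3$, Theorem 3 gives $f(X)\ge(\frac58-8\ell^{-2/5})f_{\max}$.

## 5 Poor local maximizers that attract the SCF iteration

The basic SCF iteration [4, Algorithm 1] updates the blocks in turn. Let $\Pi_i$ project onto a dominant $\ell$-dimensional eigenspace of $E_i$. Call a step *regular* if this eigenspace is unique and $\Pi_iG_i$ has rank $\ell$. A regular step replaces $X_i$ by $\Pi_iG_i(G_i^{\mathrm T}\Pi_iG_i)^{-1/2}$, which depends continuously on $X$.

We use two facts from [4, Theorem 6]. A sweep over all blocks never decreases $f$. If a sweep of regular steps leaves $f$ unchanged, then it started at a KKT point.

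Call $X\in\mathcal M$ a *trap* if the following hold for its orbit $\mathcal O=\{XO\mid O^{\mathrm T}O=I_\ell\}$:

1. $f<f(X)$ at all points of some neighborhood of $\mathcal O$ that are not in $\mathcal O$.
2. $X$ has property (N), and all SCF steps at $X$ are regular.
3. From every start in some neighborhood of $\mathcal O$, the distance from the SCF iterates to $\mathcal O$ tends to zero.

In this section, $C_i$ denotes matrices that we choose.

**Lemma 5.1** *Let $w_i>0$ sum to $1$. Let $C_1,\dots,C_m\in\mathbb R^{\ell\times\ell}$ be contractions such that, for some $\mu\in(-1,1)$,*
$$\sum_iw_iC_i=0,\qquad\sum_iw_i\operatorname{tr}(C_iMC_iM)\ge-\mu\|M\|_{\mathrm F}^2\quad\text{for all }M\in\mathbb R^{\ell\times\ell}.\tag{17}$$
*Suppose that $\frac{1+\mu}2<\theta<1$ and that every $w_i<\frac\theta{1+\theta}$. For any $n_i\ge\ell$, set*
$$X_i=[I_\ell;0]\in\mathbb R^{n_i\times\ell},\qquad A_{ij}=w_iw_jX_i(\theta I+C_iC_j^{\mathrm T})X_j^{\mathrm T}.$$
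*Then $A\succeq0$, $f(X)=\theta\ell$, and $X$ is a trap.*

*Proof* The matrix $A$ is a sum of two Gram matrices, and
$$f(Y)=\theta\Big\|\sum_iw_iX_i^{\mathrm T}Y_i\Big\|_{\mathrm F}^2+\Big\|\sum_iw_iC_i^{\mathrm T}X_i^{\mathrm T}Y_i\Big\|_{\mathrm F}^2.\tag{18}$$
By (17), $X$ is a KKT point with $\Lambda_i=\theta w_iI$, so $f(X)=\theta\ell$.

Let $T_i=X_iK_i+V_i$ be tangent. Put
$$\bar K=\sum_iw_iK_i,\qquad v=\sum_iw_i\|K_i-\bar K\|_{\mathrm F}^2,\qquad M=\sum_iw_iC_i^{\mathrm T}K_i=\sum_iw_iC_i^{\mathrm T}(K_i-\bar K).$$
The identity $\|\operatorname{skew}N\|_{\mathrm F}^2=\frac12(\|N\|_{\mathrm F}^2-\operatorname{tr}N^2)$ and (17) give
$$\|M\|_{\mathrm F}^2=\sum_iw_i\langle\operatorname{skew}(C_iM),K_i-\bar K\rangle\le\Big(\frac{1+\mu}2\Big)^{1/2}\|M\|_{\mathrm F}\,v^{1/2}.$$
Consequently,
$$\sum_i\operatorname{tr}(T_i\Lambda_iT_i^{\mathrm T})-\langle T,AT\rangle\ge\Big(\theta-\frac{1+\mu}2\Big)v+\theta\sum_iw_i\|V_i\|_{\mathrm F}^2.$$
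The right side vanishes only if $T=X\bar K$, that is, only if $T$ is tangent to $\mathcal O$. So the Hessian is negative definite transversally to the compact orbit $\mathcal O$. This proves property 1. It also shows that some neighborhood of $\mathcal O$ contains no other KKT points.

Next, $G_i(X)=X_i\Gamma_i$ with $\Gamma_i=\theta w_iI-w_i^2(\theta I+C_iC_i^{\mathrm T})\succ0$. Thus $E_i(X)$ is positive semidefinite and has the same range as $X_i$. This proves property 2, and shows that every SCF step fixes every point of $\mathcal O$.

Let $\Phi$ denote one sweep. Choose a compact neighborhood $\mathcal N$ of $\mathcal O$ as in property 1, containing no other KKT points, and such that every sweep starting in $\mathcal N$ is regular. Choose an open neighborhood $\mathcal N'\subset\mathcal N$ of $\mathcal O$ with $\Phi(\mathcal N')\subset\mathcal N$. By compactness, there is $f_0<f(X)$ with $f\le f_0$ on $\mathcal N\setminus\mathcal N'$.

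By monotonicity, the open set $\{Y\in\mathcal N'\mid f(Y)>f_0\}$ is invariant under $\Phi$. Any accumulation point $Z$ of iterates in this set satisfies $f(\Phi(Z))=f(Z)$. It is therefore a KKT point in $\mathcal N$, and so it lies in $\mathcal O$. This proves property 3. □

It remains to satisfy (17) with $\mu$ close to $m^{-1/2}$. We use a variant of the shift-and-multiply bases of quantum information theory [2]. The trivial character is left out so that the matrices sum to zero.

**Lemma 5.2** *For each $k\ge2$, there are $k(k+1)$ real orthogonal matrices $\widehat C_i$ of order $2k$ such that $\sum_i\widehat C_i=0$ and*
$$\Big\|\frac1{k(k+1)}\sum_i\widehat C_iM\widehat C_i\Big\|_{\mathrm F}\le\frac1k\|M\|_{\mathrm F}\quad\text{for all }M.$$

*Proof* Let $[p]\in\{1,\dots,k\}$ denote the residue of $p$ modulo $k$, and let $\xi$ be a primitive $(k+1)$st root of unity. For $0\le a<k$ and $0\le b\le k$, define unitary matrices by
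$$U_{ab}e_p=\xi^{bp}e_{[p+a]},\qquad1\le p\le k.$$
Then $\sum_bU_{ab}=0$. Let the $\widehat C_i$ be the real $2k\times2k$ representations of the $U_{ab}$.

One unitary similarity takes them all to $\operatorname{diag}(U_{ab},\overline U_{ab})$. It therefore suffices to bound the averages of the maps $M\mapsto U_{ab}MU_{ab}$ and $M\mapsto U_{ab}M\overline U_{ab}$, since the other two blocks are their complex conjugates. These two maps send $e_pe_q^{\mathrm T}$ to
$$\xi^{b(p\pm[q-a])}\,e_{[p+a]}e_{[q-a]}^{\mathrm T}.$$
Averaging over $b$ leaves exactly one value of $a$. It is given by $[q-a]=k+1-p$ for the plus sign, and by $[q-a]=p$ for the minus sign.

In either case the pair $([p+a],[q-a])$ determines $p$ through its second entry, and then $q$ through its sum modulo $k$. Each averaged map is thus $1/k$ times a permutation of the matrix units. □

**Theorem 4** *Let $m\ge6$, $\ell\ge2$, $n_i\ge\ell$ and $\eta>0$. In each of the following cases, there are a nonzero $A\succeq0$ and a trap $X$ with $f(X)\le(\beta+\eta)f_{\max}$:*

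(a) *$\beta=\frac12+\frac1{2k}+\frac k\ell$, where $k$ is the largest integer with $k(k+1)\le m$;*

(b) *$\beta=\frac12$, if $m\ge2\ell$;*

(c) *$\beta=\frac{\ell-1}{2\ell}$, if $m\ge2\ell^2$.*

*Proof* In each case we give at most $m$ matrices with equal weights. Repeating a matrix and splitting its weight then produces exactly $m$ views. We apply Lemma 5.1 with $\theta$ slightly larger than $(1+\mu)/2$.

(a) Let $d=2k\lfloor\ell/(2k)\rfloor$ and $C_i=\operatorname{diag}(\widehat C_i,\dots,\widehat C_i,0_{\ell-d})$. Applying Lemma 5.2 block by block gives (17) with $\mu=1/k$. The weights are at most $1/6$, while $\theta/(1+\theta)>1/3$.

Take $Y_i=X_i\operatorname{diag}(\widehat C_i,\dots,\widehat C_i,I_{\ell-d})$. By (18), $f(Y)=d+\theta(\ell-d)$. Put $x=(\ell-d)/\ell\le\min\{1,2k/\ell\}$. By convexity in $x\in[0,1]$,
$$\frac{f(X)}{f_{\max}}\le\frac\theta{1-(1-\theta)x}\le\theta+(1-\theta)x\le\theta+\frac k\ell.$$

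(b) Let $h$ be the power of two with $\ell<h\le2\ell$. Keep $\ell$ nonconstant columns of the Sylvester–Hadamard matrix of order $h$, and turn its $h$ rows into diagonal sign matrices $D_j$. They sum to zero, and the average of $\operatorname{tr}(D_jMD_jM)$ is $\sum_pM_{pp}^2\ge0$. So (17) holds for $C_j=D_j$ with $\mu=0$. The weights are at most $1/4$, while $\theta/(1+\theta)>1/3$. The point with blocks $Y_i=X_iC_i$ has $f(Y)=\ell$, so $f(X)/f_{\max}\le\theta$.

(c) Multiply each $D_j$ on the right by each of the $\ell$ cyclic shift matrices. The resulting $h\ell\le2\ell^2$ orthogonal matrices $C$ sum to zero, and the average of $C_{pq}C_{p'q'}$ is $\delta_{pp'}\delta_{qq'}/\ell$. So (17) holds with $\mu=-1/\ell$. The weights are at most $1/8$, while $\theta/(1+\theta)>1/5$. Conclude as in (b). □

**Corollary 5.1** *The bounds (2) hold for $m\ge6$ and $\ell\ge2$. Hence*
$$\sqrt m\,\Big(r(m,\ell)-\frac12\Big)\to\frac12\qquad\text{as }m\to\infty\text{ and }\ell/m^{5/2}\to\infty.$$
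*The same holds if the block sizes $n_i\ge\ell$ are prescribed, or if the infimum is restricted to local maximizers or to traps.*

*Proof* Traps are local maximizers, and local maximizers are second-order points. The integer $k$ in Theorem 4(a) satisfies $\sqrt m-\frac32<k\le\sqrt m$. Now combine Theorems 3 and 4(a). □

## 6 Concluding remarks

For positive semidefinite MAXBET, the eigenvalue conditions of [4] guarantee a fraction of about $1/(2m)$ of the maximum. Local maximality raises this to about $\frac12+\frac1{2\sqrt m}$ when $m$ is large and $\ell\gg m^{5/2}$. Adding the eigenvalue conditions, the gap and rank hypotheses of [4], and attraction under the basic SCF iteration improves neither term.

Several questions remain open. The worst-case fraction is at most $1/2$ for $2\le\ell\le m/2$ and $m\ge6$, and it exceeds $1/2$ once $\ell$ is a large multiple of $m^{5/2}$. We have not located the transition. We also do not know the exact behavior as $\ell\to\infty$ for a fixed $m$, even $m=2$. Finally, we have not shown that the SCF iteration avoids saddle points, and our results do not cover indefinite models such as MPLS or the subspace-accelerated iteration of [4].
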